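\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}
\usepackage{bm}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Batch Universal Prediction\\ Beyond the Training Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Batch regret measures how well a predictor trained on $n$ independent sequences predicts a new sequence of the same length. We ask how many training sequences of length $\ell$ are needed when the new one has length $L\geq\ell$. For memoryless sources the answer is of order $L/\ell$. We show that for first-order Markov sources on $k$ symbols it is of order $(L/\ell)^k$ as soon as $L\geq \ell\log\ell$. More generally, for every strongly connected unifilar finite-state machine we determine the minimax regret up to constant factors, uniformly in $n$, $\ell$ and $L$, with no mixing assumption. The exponent of $L/\ell$ is the length of the longest chain of cycles in the state graph. For Markov sources of order $m$ it equals $(1+o(1))k^m/m$.
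\end{abstract}

\section{Introduction}
A universal predictor has to assign probabilities nearly as well as the true source, knowing only a class to which that source belongs \cite{merhav}. Language models do so after training on many separate pieces of text. To describe this situation, Bondaschi and Gastpar \cite{bg1} introduced \emph{batch regret}: the predictor sees $n$ independent batches of length $\ell$ and is scored on one more. They made two observations. For memoryless sources the batches can be concatenated, so only their total length $n\ell$ matters. For Markov sources every batch restarts the chain, so the initial distribution can no longer be neglected.

These observations raise a question that stays hidden while training and test batches are equally long. If the source has memory, at what rate can the \emph{number} of training batches make up for their \emph{length}? The question arises whenever a model trained on truncated documents is used on complete ones. To pose it, we let the two lengths differ.

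\begin{dfn}
Let $\bm{X}^n$ consist of $n$ batches of length $\ell$, and let $\bm{Y}$ be a batch of length $L\geq \ell$, all drawn independently from a source $p_\theta$. The regret of a predictor $\hat p$ and the minimax regret of the class are
\begin{equation}
R(\hat p,\theta)\triangleq \E\left[\log\frac{p_\theta(\bm{Y})}{\hat p(\bm{Y}|\bm{X}^n)}\right],
\qquad R^*(n,\ell,L)\triangleq\inf_{\hat p}\sup_\theta R(\hat p,\theta).
\end{equation}
\end{dfn}

Write $\lambda=L/\ell$. For memoryless sources $R^*$ has order $\log(1+\lambda/n)$. We show that memory replaces $\lambda$ by a power $\lambda^\kappa$, where $\kappa$ is a combinatorial invariant of the state graph, and we find the order of $R^*$ in every regime. For example, for first-order Markov sources on $k\geq3$ symbols,
\begin{equation}
\label{eq:first}
R^*\asymp \log\left(1+\frac{\lambda^k}{n}\right)+\min\left\{1,\frac{\lambda^{k-1}}{n}\right\}\log\log\ell+\min\left\{1,\frac{\lambda^{k-2}}{n}\right\}\log\ell .
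\end{equation}
Thus a bounded regret requires at least of order $L\lambda^{k-1}$ training symbols, where of order $L$ suffice in the memoryless case. For a fixed $\lambda>1$, the factor $\lambda^\kappa$ is doubly exponential in the Markov order.

\emph{Remark.} The infimum is over all predictors, including those that keep learning while they read $\bm{Y}$. The predictor that attains our bounds does not need to know $L$.

\emph{Notation.} Logarithms are natural unless a base is shown, and $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence. We write $a\lesssim b$ for $a\leq Cb$, and $a\asymp b$ if also $b\lesssim a$. All constants may depend on the state graph. They never depend on $n$, $\ell$, $L$ or the source.

\subsection{Related work}
Batch regret with $L=\ell$ is studied in \cite{bg1,bg2,bg3}. The most recent of these finds its leading coefficient for binary Markov sources with uniformly positive transitions. Different training and test sizes are treated in \cite{vituri} for memoryless sources. They also appear in \cite{host}, where a fixed coder for a binary Markov source is trained on stationary sequences. In both works the rates involve only the total amount of training data. Length generalization of transformers is analyzed in \cite{henry}, in a different model. We know of no earlier minimax rate for Markov sources with arbitrary initial distribution and $L/\ell$ unbounded.

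For next-symbol prediction from one trajectory, slow mixing costs a doubly logarithmic factor with two states \cite{fops} and a logarithmic factor with more \cite{hjw}. Our lower bounds for the last two terms of \eqref{eq:first} adapt the constructions of those papers.

The closest antecedents of Theorem~\ref{thm:binom} are \cite{lwy} and \cite{npz}. For a chain with $d$ states, the former shows that doubling the horizon multiplies expected visit counts by at most $d^{O(d)}$. The latter shows that a hitting time equals $t$ with probability at most $d/t$. Theorem~\ref{thm:binom} strengthens both, and gives the optimal doubling factor, which tends to $2^d$. The loop-erasure formula that we use is classical \cite[Ch.~9]{lawler}, and loop erasure is applied to hitting times in \cite{npz}. Chains of components are known to govern the growth of the powers of a fixed nonnegative matrix \cite{rothblum}. Here the bound must be uniform over all matrices on a graph, and the ``traps'' that we use for this are related to the metastable cycles of \cite{fw}.

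\subsection{Overview}
Section II determines the minimax regret for finite-state sources. Section III shows that a stationary start removes the exponent. Section IV evaluates the exponent for Markov sources. Three statistical estimates and a combinatorial construction are proved in the Appendix.

\section{Finite-state sources}
Let $\mathcal{X}$ be an alphabet of size $k\geq2$, let $\mathcal{S}$ be a set of $d$ states, and let $f:\mathcal{S}\times\mathcal{X}\to\mathcal{S}$ be a known next-state function. The \emph{state graph} $G$ has one edge from $s$ to $f(s,a)$ for every pair $(s,a)$. We assume that $G$ is strongly connected. A source $\theta$ consists of an arbitrary distribution $\mu$ on $\mathcal{S}$ and arbitrary distributions $p_s$ on $\mathcal{X}$, one for each state. A batch of length $t$ is $(S_0,X_1,\dots,X_t)$, where
\begin{equation}
S_0\sim\mu,\qquad X_{i+1}\sim p_{S_i},\qquad S_{i+1}=f(S_i,X_{i+1}).
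\end{equation}
Memoryless sources have $d=1$. Markov sources of order $m$ have $\mathcal{S}=\mathcal{X}^m$, with $S_0$ the first $m$ symbols, which we do not count in the length.

\begin{dfn}
A \emph{block} of a subgraph $G'\subseteq G$ is a strongly connected component of $G'$ that contains an edge. It is \emph{branching} if one of its states has two outgoing edges in the block. A \emph{chain} of length $r$ is a sequence $B_1,\dots,B_r$ of distinct blocks of some subgraph $G'$, each reachable in $G'$ from the previous one. We denote by $\kappa=\kappa_1$ the largest length of a chain, and by $\kappa_2$ the largest length of a chain whose last block is branching.
\end{dfn}

Since $G$ is itself a branching block, $1\leq\kappa_2\leq\kappa\leq d$.

We first study how much more often a long batch can visit a state than a short one. Fix a source and a state $h$, let $\tau=\min\{i\geq0:S_i=h\}$, and put
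\begin{equation}
A_t=\sum_{i<t}\Pr(S_i=h),\qquad \rho_t=\Pr(\tau<t).
\end{equation}
Let $g_t$ be the value of $A_t$ when the chain starts at $h$. Then $A_t\leq\rho_tg_t$.

\begin{thm}
\label{thm:binom}
For every $t\geq0$,
\begin{equation}
\label{eq:step}
\Pr(S_t=h)\leq \frac{d}{t+1}A_{t+1},\qquad \Pr(\tau=t)\leq\frac{d}{t+1}\rho_{t+1}.
\end{equation}
Consequently, $A_t/\binom{t}{d}$ and $\rho_t/\binom{t}{d}$ are nonincreasing for $t\geq d$.
\end{thm}
\begin{IEEEproof}
Let $Q$ be a substochastic matrix on $\mathcal{S}$. Split a walk ending at $h$ at its last visit to its first state, then at its last visit to the state that follows, and so on. For $0<z<1$ this gives
\begin{equation}
\label{eq:loop}
\sum_{t\geq0}z^t(\mu Q^t)(h)=\sum_\gamma F_\gamma(z),\qquad
F_\gamma(z)=\mu(\gamma_0)\,z^{|\gamma|}\prod_{i=1}^{|\gamma|}Q(\gamma_{i-1},\gamma_i)\prod_{v\in\gamma}U_{\gamma,v}(z).
\end{equation}
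Here $\gamma=(\gamma_0,\dots,\gamma_{|\gamma|})$ ranges over the sequences of distinct states ending at $h$. The factor $U_{\gamma,v}$ is the generating function of the $Q$-weighted closed walks at $v$ that avoid the states preceding $v$ on $\gamma$.

By Cramer's rule each $U_{\gamma,v}$ is a ratio of two principal minors of $I-zQ$, and their product telescopes. If $Q_\gamma$ is $Q$ with the states of $\gamma$ deleted, then
\begin{equation}
\prod_{v\in\gamma}U_{\gamma,v}(z)=\frac{\det(I-zQ_\gamma)}{\det(I-zQ)}=\exp\sum_{i\geq1}\frac{b_iz^i}{i},
\qquad b_i=\operatorname{tr}Q^i-\operatorname{tr}Q_\gamma^i\leq d .
\end{equation}
Hence $zF_\gamma'=(|\gamma|+\sum_ib_iz^i)F_\gamma$. The coefficients $a_t$ of $F_\gamma$ are nonnegative and $|\gamma|\leq d-1$, so
\begin{equation}
(t+1)a_t=(|\gamma|+1)a_t+\sum_{i=1}^tb_ia_{t-i}\leq d\sum_{i=0}^ta_i .
\end{equation}
Now sum over $\gamma$. Taking for $Q$ the transition matrix of $(S_i)$ gives the first inequality in \eqref{eq:step}. Taking the same matrix with row $h$ set to zero gives the second. The first inequality can be written as $\frac{t+1-d}{t+1}A_{t+1}\leq A_t$, which is the stated monotonicity, and likewise for $\rho_t$.
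\end{IEEEproof}

On most graphs the exponent $d$ is too large. To find the right one, we kill the chain with probability $1-z$ before each step. Let $H_z(s,\cdot)$ be the probability that the killed chain started at $s$ reaches a given state or set, and define $H_z(\mu,\cdot)$ likewise. The strong Markov property gives $H_z(s,u)\geq H_z(s,v)H_z(v,u)$. Let $U(z)$ be the expected number of visits to $h$ of the killed chain started at $h$. For $t\geq\max\{d,2\}$ and $z_t=1-1/t$,
\begin{equation}
\label{eq:abel}
\rho_t\asymp H_{z_t}(\mu,h),\qquad g_t\asymp U(z_t),\qquad A_t\asymp H_{z_t}(\mu,h)U(z_t)\asymp\rho_tg_t .
\end{equation}
Indeed, $H_{z_t}(\mu,h)U(z_t)=\sum_iz_t^i\Pr(S_i=h)$ lies between $A_t/e$ and $\sum_{i\geq1}e^{1-i}A_{it}$, and $A_{it}\leq(ei)^dA_t$ by Theorem~\ref{thm:binom}. The first two relations follow in the same way.

Let $M_1(z)\geq M_2(z)$ be the two largest of the $k$ numbers $p_h(a)U(z)$. They are nondecreasing in $z$, and $U(z)/k\leq M_1(z)\leq 1/(1-z)$.

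\begin{lem}
\label{lem:block}
Let $j\in\{1,2\}$ and $M=M_j(z)\geq2$. There is a strongly connected subgraph $B$, containing at least $j$ edges out of $h$, whose states $u$ all satisfy $H_z(u,h)\geq1-1/M$. If moreover $\kappa_j=1$ and $z=z_\ell$, then $1-\rho_\ell\lesssim1/M$.
\end{lem}
\begin{IEEEproof}
The probability that the killed chain does not return to $h$ is
\begin{equation}
\frac{1}{U(z)}\geq\sum_ap_h(a)\big(1-H_z(f(h,a),h)\big).
\end{equation}
So $H_z(f(h,a),h)\geq1-1/M$ for the $j$ most likely symbols $a$. Since $z<1$, every $u\neq h$ with $H_z(u,h)>0$ has a successor with a strictly larger value. Following such successors leads to $h$. Let $B$ be the union of the $j$ cycles so obtained.

Suppose $\kappa_j=1$. A cycle disjoint from $B$, joined to $B$ by a shortest path, would give a chain of length two ending in $B$. So there is no such cycle, and every walk enters $B$ within $d$ steps. Thus $H_z(\mu,h)\geq z^d(1-1/M)$. For $z=z_\ell$ we have $M\leq\ell$, and therefore $(1-e^{-1})(1-\rho_\ell)\leq1-H_z(\mu,h)\leq(d+1)/M$.
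\end{IEEEproof}

\begin{thm}
\label{thm:growth}
Let $L\geq\ell\geq\max\{d,2\}$. Then $A_L\lesssim\lambda^\kappa A_\ell$. If $j\in\{1,2\}$ and $M_j(z_\ell)\geq2$, then also $\rho_L\lesssim\lambda^{\kappa_j-1}\rho_\ell$.
\end{thm}
\begin{IEEEproof}
Assume $\rho_L>0$. Put $z=1-e^{-x}$ with $\log\ell\leq x\leq\log L$, and write $\partial F=\frac{d}{dx}\log F(z)$. Each of $U$ and $U_{\gamma,v}$ has the form $1/(1-\Phi)$, where $\Phi$ is the generating function of a possibly defective return time. By convexity $(1-z)\Phi'(z)\leq1-\Phi(z)$. Hence $\partial U$ and $\partial U_{\gamma,v}$ lie in $[0,1]$.

Use \eqref{eq:loop} with row $h$ set to zero, so that $H_z(\mu,h)=\sum_\gamma F_\gamma(z)$ and $U_{\gamma,h}=1$. Discard the terms that vanish. Let $K$ be the number of nonempty sequences of distinct states, and let $F=\max_\gamma F_\gamma$. Then $F\leq H_z(\mu,h)\leq KF$.

\emph{Step 1: only traps contribute to the growth.} For $v\neq h$ on $\gamma$, let $E_{\gamma,v}(z)$ be the probability that the killed chain started at $v$ reaches $h$ or a state preceding $v$ on $\gamma$. Call $v$ a \emph{trap} of $\gamma$ at $x$ if
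\begin{equation}
U_{\gamma,v}(z)\geq2\quad\text{and}\quad E_{\gamma,v}(z)<\eta\triangleq\frac{1}{4K^2}.
\end{equation}
Splitting at the last visit to $v$ shows that $E_{\gamma,v}$ is $U_{\gamma,v}$ times a positive nondecreasing function of $z$. So $\partial U_{\gamma,v}\leq\partial E_{\gamma,v}$. Both functions are nondecreasing, with $U_{\gamma,v}\geq1$ and $E_{\gamma,v}\leq1$. The integral of $\partial U_{\gamma,v}$ over those $x$ at which $v$ is not a trap is therefore at most $\log2+\log(1/\eta)$. The integral of $\partial(z^{|\gamma|})$ is at most $d\log2$.

The function $\log F$ is a maximum of finitely many smooth functions. It is thus absolutely continuous, and almost everywhere $\partial F=\partial F_\gamma$ for a maximizing $\gamma$. Let $r(x)$ be the number of traps of that $\gamma$. Summing the preceding bounds over all $\gamma$ and $v$, we get
\begin{equation}
\label{eq:int}
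\log\frac{F(z_L)}{F(z_\ell)}\leq\int_{\log\ell}^{\log L}r(x)\,dx+C .
\end{equation}

\emph{Step 2: the traps form a chain.} We claim that
\begin{equation}
\label{eq:claim}
r(x)\leq\kappa\ \text{ always},\qquad r(x)\leq\kappa_j-1\ \text{ if }M_j(z)\geq2 .
\end{equation}
Fix $x$ and a maximizing $\gamma$, and drop the subscript $z$. Let $v_1,\dots,v_r$ be the traps in their order on $\gamma$. We may assume $r\geq1$. By definition,
\begin{equation}
\label{eq:trap}
H(v_{i'},v_i)<\eta\quad(i<i'),\qquad H(v_i,h)<\eta .
\end{equation}
If $u,v,w$ occur in this order on $\gamma$, possibly with coincidences, then
\begin{equation}
\label{eq:short}
H(u,v)H(v,w)\geq H(u,w)/K .
\end{equation}
Indeed, every walk counted by $F_\gamma$ visits $u,v,w,h$ in order, so $F_\gamma\leq H(\mu,u)H(u,v)H(v,w)H(w,h)$. On the other hand $KF_\gamma\geq H(\mu,h)\geq H(\mu,u)H(u,w)H(w,h)$.

Since $U_{\gamma,v_i}\geq2$, with probability at least $1/2$ the killed chain returns to $v_i$ while avoiding $h$ and the earlier states of $\gamma$. Every such excursion contains a simple cycle through $v_i$, and as sequences of states there are at most $K$ of these. So some cycle $B_i$ through $v_i$, avoiding $h$ and the earlier states, is contained in the excursion with probability at least $1/(2K)$. In particular,
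\begin{equation}
\label{eq:cyc}
H(v_i,u)H(u,v_i)\geq\frac{1}{2K}\qquad(u\in B_i).
\end{equation}
For the first part of \eqref{eq:claim}, let $B_{r+1}$ be the single state $h$. For the second part, let it be the subgraph of Lemma~\ref{lem:block}. In both cases $H(u,h)\geq1/2$ for $u\in B_{r+1}$. We check three properties, each by contradiction with \eqref{eq:trap}.
\begin{itemize}
\item The $B_i$ are vertex-disjoint. A common state of $B_i$ and $B_{i'}$ with $i<i'\leq r$ would give $H(v_{i'},v_i)\geq1/(4K^2)$ by \eqref{eq:cyc}. A common state of $B_i$ and $B_{r+1}$ would give $H(v_i,h)\geq1/(4K)$.
\item For $i<r$, the cycle $B_i$ contains no state $w$ of $\gamma$ at or after $v_{i+1}$. Otherwise \eqref{eq:short} and \eqref{eq:cyc} would give $H(v_{i+1},v_i)\geq H(v_i,w)H(w,v_i)/K\geq1/(2K^2)$.
\item $B_{r+1}$ contains no state $u$ of $\gamma$ at or before $v_r$. Otherwise \eqref{eq:short} would give $H(v_r,h)\geq1/(2K)$.
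\end{itemize}
Let $G'$ consist of the $B_i$ and of the part of $\gamma$ from $v_1$ to its first state in $B_{r+1}$. Give level $i$ to the states of $B_i$. For $i\leq r$, also give level $i$ to the states of $\gamma$ from $v_i$ up to, but excluding, its first state in $B_{i+1}$. By the three properties each state of $G'$ has exactly one level, and no edge of $G'$ lowers the level. So the $B_i$ lie in distinct components of $G'$, each reachable from the previous one. This proves \eqref{eq:claim}.

\emph{Step 3: conclusion.} If $M_j(z_\ell)\geq2$, then $M_j(z)\geq2$ on the whole range, and \eqref{eq:abel}, \eqref{eq:int} and \eqref{eq:claim} give the bound on $\rho_L$. For the other bound, recall that $A_t\asymp F(z_t)U(z_t)$. Where $M_1(z)\geq2$ we have $r(x)+\partial U\leq\kappa$. Elsewhere $r(x)\leq\kappa$ and $1\leq U<2k$, so the integral of $\partial U$ there is at most $\log(2k)$. Hence $A_L\lesssim\lambda^\kappa A_\ell$.
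\end{IEEEproof}

We now define the predictor. Let $T_{ha}$ and $N_{ha}$ count the emissions of $a$ from $h$ in the training batches and in the test batch. Let $T_h=\sum_aT_{ha}$, and let $n_s$ be the number of training batches that start at $s$. Set
\begin{equation}
\label{eq:pred}
\hat p(\bm{y}|\bm{x}^n)=\frac{n_{s_0}+1}{n+d}\prod_{h\in\mathcal{S}}\int\prod_aq(a)^{N_{ha}}\,w_h(dq).
\end{equation}
If $T_h\geq1$, then $w_h$ is the Dirichlet law with parameters $T_{ha}+1$. At such states \eqref{eq:pred} is the add-constant predictor of \cite{bg1} with $\beta=1$. If $T_h=0$, then $w_h$ is the following discrete prior, which favors nearly deterministic states. Draw a symbol $a$ uniformly. Draw independent positive integers $i$ and $(c_b)_{b\neq a}$, each equal to $u$ with probability $1/(u(u+1))$. Put $c_a=2^i$, and let $q(b)$ be proportional to $c_b$. Being a mixture of sources, \eqref{eq:pred} is a probability distribution.

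The regret splits into a term for the initial state and one term for each $h$. Given the training batches, the term for $h$ is
\begin{equation}
\label{eq:rh}
r_h=\E\left[\log\frac{\prod_ap_h(a)^{N_{ha}}}{\int\prod_aq(a)^{N_{ha}}\,w_h(dq)}\,\middle|\,\bm{X}^n\right].
\end{equation}
Write $T=T_h$ and $M_j=M_j(z_\ell)$. For $T\geq1$ let $W=TD(\hat q\|p_h)$, where $\hat q(a)=T_{ha}/T$. The next two lemmas hold for $L\geq\ell\geq\max\{d,2\}$ and are proved in the Appendix.

\begin{lem}
\label{lem:cond}
Let $\psi_1(M)=\log\log(e+M)$ and $\psi_2(M)=\log(1+M)$. Then
\begin{align}
r_h&\lesssim\rho_L(1+W)^2\log(1+g_L/T)&&\text{if }T\geq1,\label{eq:seen}\\
r_h&\lesssim\rho_L\big[\log(1+g_L/g_\ell)+\psi_1(M_1)+\psi_2(M_2)\big]&&\text{if }T=0.\label{eq:unseen}
\end{align}
\end{lem}

\begin{lem}
\label{lem:avg}
Let $t_0=g_\ell(1+n\rho_\ell)$. Then
$\E\big[(1+W)^2\log(1+g_L/T)\,\mathbf{1}\{T\geq1\}\big]\lesssim\log(1+g_L/t_0)$.
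\end{lem}

For the converse we need one more estimate, also proved in the Appendix.

\begin{lem}
\label{lem:info}
Let $\log\omega$ be uniform on an interval of length $\Delta$ in $(-\infty,0]$. Given $\omega$, let $V$ be the index of the $u$-th success in independent Bernoulli$(\omega)$ trials, where $u\geq1$. If some function of $\bm{Y}$ equals $V$ with probability at least $3/4$, then $I(\omega;\bm{Y})\geq\frac12\log(\Delta\sqrt u)-C$.
\end{lem}

The following is our main result.

\begin{thm}
\label{thm:main}
There is an $\ell_0$, depending only on $G$, such that for all $n\geq1$ and $L\geq\ell\geq\ell_0$,
\begin{multline}
\label{eq:main}
R^*(n,\ell,L)\asymp\log\left(1+\frac{\lambda^\kappa}{n}\right)
+\mathbf{1}\{\kappa\geq2\}\min\left\{1,\frac{\lambda^{\kappa-1}}{n}\right\}\log\log\ell\\
+\mathbf{1}\{\kappa_2\geq2\}\min\left\{1,\frac{\lambda^{\kappa_2-1}}{n}\right\}\log\ell .
\end{multline}
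The predictor \eqref{eq:pred} attains this order. In particular, if $L\geq\ell\log\ell$ and $0<\varepsilon\leq1$, the least $n$ for which $R^*\leq\varepsilon$ is of order $\lambda^\kappa/\varepsilon$.
\end{thm}
\begin{IEEEproof}
\emph{Upper bound.} Since $\mu(s)\E[1/(n_s+1)]\leq1/(n+1)$, the initial state contributes at most
\begin{equation}
\sum_s\mu(s)^2\,\E\left[\frac{n+d}{n_s+1}\right]-1\leq\frac{d-1}{n+1}\lesssim\log\left(1+\frac1n\right).
\end{equation}
Fix $h$ with $\rho_L>0$. Then $\rho_\ell>0$ by Theorem~\ref{thm:binom}. Put $\Gamma=\rho_L\log(1+g_L/t_0)$. We use the inequality $\alpha\log(1+y)\leq\log(1+\alpha y)$, valid for $\alpha\in[0,1]$. With \eqref{eq:abel} and Theorem~\ref{thm:growth} it gives
\begin{equation}
\label{eq:Gamma}
\Gamma\leq\log\left(1+\frac{\rho_Lg_L}{n\rho_\ell g_\ell}\right)\lesssim\log\left(1+\frac{A_L}{nA_\ell}\right)\lesssim\log\left(1+\frac{\lambda^\kappa}{n}\right).
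\end{equation}
By \eqref{eq:seen} and Lemma~\ref{lem:avg}, the event $T\geq1$ contributes $O(\Gamma)$ to $\E[r_h]$. The event $T=0$ has probability $(1-\rho_\ell)^n\leq1/(1+n\rho_\ell)$. So the first term of \eqref{eq:unseen} also contributes $O(\Gamma)$. As $g_L\geq g_\ell$, we also have $\rho_L/(1+n\rho_\ell)\lesssim\Gamma$. It remains to bound
\begin{equation}
\label{eq:rest}
\rho_L(1-\rho_\ell)^n\psi_j(M_j),\qquad j=1,2 .
\end{equation}
\begin{itemize}
\item If $M_j<2$, this is $O(\Gamma)$.
\item If $M_j\geq2$ and $\kappa_j=1$, then $(1-\rho_\ell)\psi_j(M_j)\lesssim1$ by Lemma~\ref{lem:block}. Since $(1-\rho_\ell)^{n-1}\leq2/(1+n\rho_\ell)$, we again get $O(\Gamma)$.
\item If $M_j\geq2$ and $\kappa_j\geq2$, then $\rho_L(1-\rho_\ell)^n\lesssim\min\{1,\lambda^{\kappa_j-1}/n\}$ by Theorem~\ref{thm:growth}. Since $M_j\leq\ell$, we get the corresponding term of \eqref{eq:main}.
\end{itemize}
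Summing over $h$ proves the upper bound.

\emph{Lower bound: a reduction.} Consider sources $p_\omega$ indexed by a random parameter $\omega$. Suppose that a measure $\nu$ of mass at least $1/2$ satisfies $p_\omega(\bm{x}^n)\geq\nu(\bm{x}^n)$ for all $\omega$ and $\bm{x}^n$. Then the regret of any predictor at $p_\omega$ is at least $\sum_{\bm{x}^n}\nu(\bm{x}^n)D(p_\omega\|\hat p(\cdot|\bm{x}^n))$. The average over $\omega$ of each divergence is at least $I(\omega;\bm{Y})$, so
\begin{equation}
\label{eq:red}
R^*\geq\tfrac12I(\omega;\bm{Y}).
\end{equation}

\emph{Lower bound: the sources.} Take a chain $B_1,\dots,B_r$ in a subgraph $G'$. For $i<r$ choose a shortest path in $G'$ from $B_i$ to $B_{i+1}$. Let $e_i$ be its first edge and $h_i$ its first state. Because the $B_i$ are distinct components, the interiors of these paths avoid the blocks and each other. Choose $h_r\in B_r$. For every $i$ fix an edge $e_i'$ of $B_i$ out of $h_i$, and let $e_r\neq e_r'$ be another edge of $G$ out of $h_r$. If $B_r$ is branching, make these choices so that $e_r\in B_r$.

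The source starts at $h_1$. At $h_i$ it takes $e_i$ with probability $\delta$ if $i<r$, and with probability $\omega$ if $i=r$. Otherwise it takes $e_i'$. All other states are deterministic. Those in $B_i$ follow a shortest path in $B_i$ to $h_i$, and those on a connecting path follow that path. The remaining ones follow a shortest path in $G$ to the states already treated.

Call a step from one of the $h_i$ a \emph{trial}, and call it a success if $e_i$ is taken. After a failure at $h_i$ the next trial is again at $h_i$. After a success at $h_i$ with $i<r$ it is at $h_{i+1}$. Consecutive trials are at most $d$ steps apart. So a training batch has at most $\ell$ trials, and the test batch has at least $L/d$. Put $J=\lfloor L/(2d)\rfloor$. For $1\leq i\leq d$ and $\ell_0$ large,
\begin{equation}
\label{eq:bin}
\Pr(\mathrm{Bin}(\ell,\delta)\geq i)\leq(\delta\ell)^i,\qquad \Pr(\mathrm{Bin}(J,\delta)\geq i)\gtrsim\min\{1,\delta L\}^i .
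\end{equation}
The first bound is a union bound. The second follows by asking for a success in each of $i$ groups of $\lfloor J/d\rfloor$ trials.

\emph{Lower bound: the first term.} Take $r=\kappa$, $\delta=(2n)^{-1/\kappa}/\ell$ and $\omega\leq\delta$. Let $\nu$ be the training law for $\omega=\delta$, restricted to the training sets that never use $e_r$. Its mass is at least $1-n(\delta\ell)^\kappa=1/2$. Lowering $\omega$ can only increase the probability of such a set, so \eqref{eq:red} applies. Put $y=\delta L$, so that $y^\kappa=\lambda^\kappa/(2n)$.

First let $\omega$ be uniform on $\{0,\delta\}$. A use of $e_r$ in $\bm{Y}$ reveals $\omega$. Hence $I(\omega;\bm{Y})\geq\Pr(\bm{Y}\text{ uses }e_r)\log2\gtrsim\min\{1,y^\kappa\}$ by \eqref{eq:bin}.

If $y\geq8\kappa d$, we may instead let $\log\omega$ be uniform on $[\log(\delta/2),\log\delta]$. From any state, the expected number of trials until the next use of $e_r$ is at most $2\kappa/\delta$. By Markov's inequality, with probability at least $3/4$ the test batch uses $e_r$ at least $u=\lfloor y/(8\kappa d)\rfloor$ times. Lemma~\ref{lem:info}, applied to the trials at $h_r$, gives $I(\omega;\bm{Y})\geq\frac14\log y-C$. The two priors together give $R^*\gtrsim\log(1+y^\kappa)$ for every $y$.

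\emph{Lower bound: the other two terms.} Let $j\in\{1,2\}$ and $r=\kappa_j\geq2$, with $B_r$ branching if $j=2$. Take $\delta=(2n)^{-1/(r-1)}/\ell$. Let $\nu$ be the training law restricted to the sets with no trial at $h_r$. It does not depend on $\omega$, and its mass is at least $1/2$ by \eqref{eq:bin}.

Let $\mathcal{E}$ be the event that the test batch takes $e_{r-1}$ within its first $J$ trials. This event is determined by $\bm{Y}$, and it is independent of $\omega$ and of the outcomes of the trials at $h_r$. Therefore
\begin{equation}
I(\omega;\bm{Y})\geq\Pr(\mathcal{E})\,I(\omega;\bm{Y}|\mathcal{E}),\qquad \Pr(\mathcal{E})\gtrsim\min\{1,\lambda^{r-1}/n\}.
\end{equation}
On $\mathcal{E}$ at least $J$ further trials remain. We apply Lemma~\ref{lem:info} conditionally on $\mathcal{E}$, with $\ell_0$ large.
\begin{itemize}
\item For $j=1$, let $\log\omega$ be uniform on $[-\frac12\log L,0]$. Then $e_r$ is used with probability at least $1-e^{-J/\sqrt L}\geq3/4$. Taking $u=1$ gives $I(\omega;\bm{Y}|\mathcal{E})\geq\frac12\log\log L-C$.
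\item For $j=2$, let $\log\omega$ be uniform on $[-\log2,0]$. Since $e_r\in B_r$, all remaining trials are at $h_r$. At least $u=\lfloor J/4\rfloor$ of them succeed with probability at least $3/4$. So $I(\omega;\bm{Y}|\mathcal{E})\geq\frac14\log L-C$.
\end{itemize}
For $\ell_0$ large the constants $C$ are absorbed. Thus $R^*$ is at least a constant times each term of \eqref{eq:main}, and hence times their sum.

Finally, if $\lambda\geq\log\ell$, each term of \eqref{eq:main} is at most $\lambda^\kappa/n$. This and the first term give the last assertion.
\end{IEEEproof}

\emph{Remark.} The zero probabilities in the lower bound are inessential. A predictor with finite regret on strictly positive sources is itself strictly positive, so its regret is continuous in $\theta$. Restricting the class to strictly positive sources therefore leaves $R^*$ unchanged.

\section{Stationary sources}
The sources in the lower bound start every batch at the beginning of a slow chain. If batches start in equilibrium, the same predictor needs only of order $L\log\ell$ training symbols for bounded regret, whatever the value of $\kappa$.

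\begin{thm}
Let $L\geq\ell\geq\max\{d,2\}$, and suppose that $\mu$ is stationary for the state process. Then the predictor \eqref{eq:pred} satisfies
\begin{equation}
R(\hat p,\theta)\lesssim\log\left(1+\frac{L}{n\ell}\right)+\min\left\{1,\frac{L}{n\ell}\right\}\log\ell .
\end{equation}
\end{thm}
\begin{IEEEproof}
Stationarity gives $A_L=\lambda A_\ell$ and $\rho_L\leq\lceil\lambda\rceil\rho_\ell$. Use these in place of Theorem~\ref{thm:growth} when bounding \eqref{eq:Gamma} and \eqref{eq:rest}.
\end{IEEEproof}

\section{Markov sources}
For first-order sources the exponent is the alphabet size. In this case Theorem~\ref{thm:binom} also gives the exact worst-case factor by which the error of a fitted model grows with the length. Let $D_t(\theta\|\theta')$ be the divergence between batches of length $t$ from two sources.

\begin{thm}
For first-order Markov sources on $k$ symbols, $\kappa=k$ and $\kappa_2=k-1$. Hence, for $L\geq\ell\geq\ell_0$, formula \eqref{eq:first} holds if $k\geq3$, and it holds without its last term if $k=2$. Moreover, any two such sources satisfy
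\begin{equation}
\label{eq:kl}
D_L(\theta\|\theta')\leq\frac{\binom{L}{k}}{\binom{\ell}{k}}\,D_\ell(\theta\|\theta')\qquad(L\geq\ell\geq k),
\end{equation}
and the factor is optimal for every such $L$ and $\ell$.
\end{thm}
\begin{IEEEproof}
The state graph is complete, with one loop at each state. The $k$ loops joined by a path form a chain, so $\kappa=k$. A branching block needs two states, and two suffice, so $\kappa_2=k-1$.

By the chain rule, $D_t(\theta\|\theta')=D(\mu\|\mu')+\sum_hA_t(h)D(p_h\|p_h')$, where $A_t(h)$ is computed under $\theta$. Theorem~\ref{thm:binom} now gives \eqref{eq:kl}. For optimality, number the states $1,\dots,k$. Let $\theta$ start at $1$, move from $i<k$ to $i+1$ with probability $\delta$, and otherwise stay. Let $\theta'$ differ only in having a uniform row at state $k$. As $\delta\to0$ we have $A_t(k)\sim\delta^{k-1}\sum_{i<t}\binom{i}{k-1}=\delta^{k-1}\binom{t}{k}$. So $D_L/D_\ell$ tends to the factor in \eqref{eq:kl}.
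\end{IEEEproof}

For order $m$, the state graph is the de Bruijn graph on $\mathcal{X}^m$. The exponent is then smaller than the number of states, but only by a factor of about $m$.

\begin{thm}
\label{thm:order}
For Markov sources of order $m$ on a fixed alphabet of size $k$, we have $\kappa=(1+o(1))\,k^m/m$ as $m\to\infty$.
\end{thm}
\begin{IEEEproof}
The proof is in Appendix D.
\end{IEEEproof}

We have not optimized the dependence on $G$ of $\ell_0$ or of the constants in \eqref{eq:main}. The exact leading constants, and the case in which the machine grows with $\ell$, are not determined here.

\appendix
\subsection{Proof of Lemma~\ref{lem:cond}}
Drop the index $h$ and let $N=\sum_aN_a$. The logarithm in \eqref{eq:rh} vanishes when $N=0$. We also have $\Pr(N\geq1)=\rho_L$, $\E[N_a]=A_Lp(a)$ and $A_L\leq\rho_Lg_L$.

\emph{Case $1\leq T\leq g_L$.} For a count vector $c$ with total $|c|$, let $\pi_q(c)$ be its multinomial probability under $q$, and let $\pi^*(c)=\max_q\pi_q(c)$. Put $c=(T_a)_a$ and $c'=(T_a+N_a)_a$. Evaluating the Dirichlet integral, the ratio in \eqref{eq:rh} equals
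\begin{equation}
\frac{\binom{T+N+k-1}{k-1}}{\binom{T+k-1}{k-1}}\cdot\frac{\pi_p(c')}{\pi_p(c)} .
\end{equation}
The first factor is at most $(1+N/T)^{k-1}$. Adding one to a coordinate $c_a$ multiplies $\pi^*(c)$ by $(1+1/c_a)^{c_a}/(1+1/|c|)^{|c|}\leq1$, where the numerator is $1$ if $c_a=0$. Hence $\pi_p(c')\leq\pi^*(c')\leq\pi^*(c)=e^W\pi_p(c)$. Jensen's inequality, conditionally on $N\geq1$, gives
$r_h\leq\rho_L[(k-1)\log(1+g_L/T)+W]$. This implies \eqref{eq:seen}.

\emph{Case $T>g_L$.} Jensen's inequality inside the mixture gives $r_h\leq A_L\int D(p\|q)\,w(dq)$. Put $x_a=Tp(a)$ and $y_a=T_a+\frac12$. Under $w$, the mean of $\log(1/q(a))$ is $\sum_{i=T_a+1}^{T+k-1}1/i\leq\log((T+k)/y_a)$. Use $x\log(x/y)\leq(x-y)^2/y+x-y$ and $\sum_a(x_a-y_a)<0$ to get
\begin{equation}
\int D(p\|q)\,w(dq)\leq\frac kT+\frac1T\sum_a\frac{(x_a-y_a)^2}{y_a}.
\end{equation}
Divergence dominates squared Hellinger distance, so $(\sqrt{x_a}-\sqrt{T_a})^2\leq W$. Hence $|x_a-T_a|\leq2\sqrt{WT_a}+W$, and $(x_a-y_a)^2/y_a\lesssim(1+W)^2$. Thus $r_h\lesssim\rho_L(1+W)^2g_L/T$, which implies \eqref{eq:seen}.

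\emph{Case $T=0$.} We use a resolvability bound in the manner of \cite{barron}. Keeping a single atom $q$ of the prior gives
\begin{equation}
r_h\leq\rho_L\log\frac{1}{w(\{q\})}+A_LD(p\|q).
\end{equation}
Let $a$ be a most likely symbol, choose $i$ with $g_L<2^i\leq2g_L$, and take $c_b=\lfloor2^ip(b)/p(a)\rfloor+1$ for $b\neq a$. Then $q(b)\geq p(b)/(1+k2^{-i})$ for every $b$, so $A_LD(p\|q)\leq k\rho_L$. By \eqref{eq:abel},
\begin{equation}
c_b\lesssim\frac{g_L}{g_\ell}(1+M_2)\quad(b\neq a),\qquad i\lesssim\log(e+M_1)+\log\frac{g_L}{g_\ell}.
\end{equation}
Since $\log(1/w(\{q\}))\leq\log k+2\log(i+1)+2\sum_{b\neq a}\log(c_b+1)$, we obtain \eqref{eq:unseen}.

\subsection{Proof of Lemma~\ref{lem:avg}}
Write $\rho=\rho_\ell$ and $g=g_\ell$. We first show that $T$ is unlikely to be positive and much smaller than $t_0$.

Start the chain at $h$, and let $\xi_1,\xi_2,\dots$ be independent copies of its return time, truncated at $\ell$. For $s\leq\ell$, the number of visits to $h$ before time $s$ is distributed as $\min\{i:\xi_1+\dots+\xi_i\geq s\}$. Wald's identity with $s=\ell$ gives $g\,\E[\xi_1]\leq2\ell$. By Markov's inequality, there are at most $y$ visits before time $s$ with probability at most $\min\{1,2y\ell/(gs)\}\leq\sqrt{2y\ell/(gs)}$.

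Let $V$ be the number of emissions from $h$ in one training batch. By \eqref{eq:step}, $\Pr(\tau=t)\leq2d\rho/\ell$ for $\ell/2\leq t<\ell$. Treating $t<\ell/2$ and $t\geq\ell/2$ separately,
\begin{equation}
\Pr(1\leq V\leq y)\leq\sum_{t<\ell}\Pr(\tau=t)\sqrt{\frac{2y\ell}{g(\ell-t)}}\lesssim\rho\sqrt{y/g}.
\end{equation}
Since $\Pr(V\geq1)=\rho$, it follows that $V$ exceeds a constant multiple of $g$ with probability at least $\rho/2$. Hence $\E[e^{-V/g}]\leq e^{-2c\rho}$ for a constant $c\in(0,1)$. If $1\leq T\leq y$, then some batch contributes between $1$ and $y$, and the others contribute at most $y$ in total. Therefore
\begin{equation}
\Pr(1\leq T\leq y)\lesssim n\rho\sqrt{y/g}\;e^{y/g-2c(n-1)\rho}.
\end{equation}
For $y=ut_0$ with $0<u\leq c$, this yields
\begin{equation}
\label{eq:low}
\Pr(1\leq T\leq ut_0)\lesssim\sqrt u\,(1+n\rho)^{3/2}e^{-cn\rho}\lesssim\frac{\sqrt u}{(1+n\rho)^2}.
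\end{equation}
In the other direction, $\E[T]=nA_\ell\leq t_0$ gives $\Pr(T\geq ut_0)\leq1/u$ for all $u>0$.

Next we handle the dependence between $W$ and $T$. The symbols emitted from $h$ during training can be realized as the first $T$ terms of an infinite i.i.d.\ sequence with law $p_h$. Let $\hat q_t$ be the empirical law of its first $t$ terms, and let $Z_t=D(\hat q_t\|p_h)$, so that $W=TZ_T$. The variable $tZ_t$ is a sum of at most $k$ terms $b\log(b/\bar b)-b+\bar b$, with $b$ binomial of mean $\bar b$. By the Chernoff bound each term exceeds $x$ with probability at most $2e^{-x}$. So $\E[(tZ_t)^4]\lesssim1$.

The sequence $\hat q_t$ is a reverse martingale and divergence is convex, so $Z_t$ is a nonnegative reverse submartingale. Doob's inequality gives $\E[\sup_{t\geq2^i}Z_t^4]\lesssim2^{-4i}$. Let $\phi(t)=\log(1+g_L/t)$. By the Cauchy--Schwarz inequality on each dyadic range,
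\begin{equation}
\E\big[(1+W)^2\phi(T)\mathbf{1}\{T\geq1\}\big]\lesssim\sum_{i\geq0}\phi(2^i)\sqrt{\Pr(2^i\leq T<2^{i+1})}.
\end{equation}
Put $u=2^i/t_0$. A term with $2u>c$ is $O(\phi(t_0)u^{-1/2})$. By \eqref{eq:low}, a term with $2u\leq c$ is at most a constant times $(\phi(t_0)+\log(1/u))\,u^{1/4}/(1+n\rho)$. The sum is thus $O(\phi(t_0)+1/(1+n\rho))$. This is $O(\phi(t_0))$ because $g_L\geq g$.

\subsection{Proof of Lemma~\ref{lem:info}}
Given $\omega$, the variable $\omega V/u$ has mean $1$ and variance at most $1/u$. We claim that $|\log(\omega V/u)|\leq C_0/\sqrt u$ with probability at least $3/4$, for an absolute constant $C_0$. For $u\geq16$ this is Chebyshev's inequality. For $u<16$ it follows from $\Pr(\omega V>8u)\leq1/8$ and $\Pr(\omega V<1/8)\leq1/8$.

Hence some function of $\bm{Y}$ is within $C_0/\sqrt u$ of $\log\omega$ with probability at least $1/2$. Under the product of the marginals of $\omega$ and $\bm{Y}$, the same event has probability at most $2C_0/(\Delta\sqrt u)$. The data processing inequality gives
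$I(\omega;\bm{Y})\geq\frac12\log\frac{\Delta\sqrt u}{2C_0}-\log2$.

\subsection{Proof of Theorem~\ref{thm:order}}
\emph{Upper bound.} The blocks of a chain contain disjoint cycles. The exact maximum number of disjoint cycles in the binary de Bruijn graph is found in \cite{myk}, but a simple count suffices here. A cycle of length $i$ is determined by its $i$ symbols, so at most $k^t$ cycles are shorter than $t$. At most $k^m/t$ disjoint cycles have length $t$ or more. Taking $t=m-\lceil2\log_km\rceil$ gives $\kappa\leq(1+o(1))k^m/m$.

\emph{Lower bound.} The rotations of a word of length $m$ form a cycle of $G$. If two words differ in one position, an edge leads from the cycle of the first to the cycle of the second. It therefore suffices to list $(1-o(1))k^m/m$ words, no two of them rotations of each other, so that consecutive words differ in one position. Such lists also underlie single-track Gray codes \cite{etzion}. We give a direct construction.

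Let $\mathcal{X}=\{0,\dots,k-1\}$. A \emph{Lyndon word} is lexicographically strictly smaller than each of its other $m-1$ rotations. Every aperiodic rotation class contains exactly one, so there are $(1+o(1))k^m/m$ of them. Let $m$ be large, put $b=\lceil3\log_km\rceil$, and mark the $b$ positions $3b,6b,\dots,3b^2$. A \emph{fiber} is a set of $k^b$ words that agree at all unmarked positions. It is \emph{good} if all its words are Lyndon words beginning with $00$.

We first show that almost all Lyndon words lie in good fibers. A \emph{window} consists of $b$ cyclically consecutive symbols. Let $\alpha=m^{-2/3}$, and call a window \emph{low} if it is among the first $\lfloor\alpha k^b\rfloor$ strings of length $b$. Low windows begin with $00$. For a uniformly random word, each of the following events has probability $o(1/m)$.
\begin{itemize}
\item No window is low. The probability is at most $(1-\alpha/2)^{\lfloor m/b\rfloor}$.
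\item The first window occurs again at another position. The probability is at most $mk^{-b}$.
\item The first window is low, and some window containing a marked position is low for some value of that symbol. There are $b^2$ such windows. Each contains one marked position and is disjoint from the first window, so the probability is at most $kb^2\alpha^2$.
\end{itemize}
In a Lyndon word outside these events, the first window is low and strictly smaller than all the others. It remains so when marked symbols are changed. So the fiber of that word is good.

Next we connect the good fibers. In a good fiber, let $i$ be the last unmarked position whose symbol is below $k-1$. If $i>2$, raise that symbol to $k-1$. We check that the new fiber is good. A rotation starting in $\{2,\dots,i\}$ meets the raised symbol earlier than the word itself does, so it remains larger. A rotation starting after $i$ has $k-1$ among its first two symbols, so it is larger than a word beginning with $00$. Repeating the operation always leads to the same fiber. This organizes the good fibers into a tree, whose degrees are at most $km\leq k^b$.

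Finally we join cycles along the tree, as in \cite{bp}. Fix a cyclic Gray code on $\mathcal{X}^b$, that is, a cycle through all $k^b$ strings in which neighbors differ in one position. Place a copy in each good fiber. Color the edges of the tree with $k^b$ colors, so that incident edges get different colors. For a tree edge of color $i$, delete the $i$-th edge of the Gray code in both of its fibers, and join the corresponding endpoints across the two fibers. No edge is deleted twice, and each operation merges two cycles. The result is one cycle through all words of the good fibers, in which neighbors differ in one position. This gives the required list.

\end{document}
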